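# A sharp limit on the gain of unbiased estimators over multifidelity Monte Carlo with composite surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how far the multifidelity Monte Carlo (MFMC) method can be outperformed once its surrogates may be assembled from the given models. The competitors are all unbiased estimators that use boundedly many independent inputs and see them only through model outputs. They may be nonlinear, randomized, and adaptive. Only model evaluations are charged, the MFMC budget is large, and both sides may be tuned to the joint law of the outputs. We prove that if a competitor has speedup $G\ge4$ over plain Monte Carlo, then MFMC with a single composite surrogate attains speedup $G/(4\sqrt G-4)$. With $q$ surrogates that share model evaluations, it attains $\Phi_q(G^{-1/2})^{-2}$, where $\Phi_q(L)=\inf_{\theta\ge0}(e^{-q\theta}+2qL\sinh\theta)$. The number of models does not enter. A Gaussian example shows that these guarantees are best possible for every $q$ and $G$. For linear competitors, the surrogates are explicit linear combinations of the models. We also determine, up to absolute constants, the worst-case loss from limiting the number of model groups in a linear estimator.

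**Key words.** multifidelity, control variates, lower bounds, best linear unbiased estimator, adaptive sampling

**AMS subject classifications.** 65C05, 62K05, 65Y20

## 1. Introduction

Multifidelity estimators reduce the cost of computing the mean of an expensive model by spending part of the budget on cheaper models. The MFMC method of Peherstorfer, Willcox, and Gunzburger [14], which extends the two-model estimator of Ng and Willcox [13], does so with nested samples and a closed-form allocation. A distinctive feature is that it accepts surrogates of any type. In particular, a surrogate may itself be a program that calls several of the available models. When a more elaborate estimator beats MFMC, one can therefore ask whether it samples in a better way or merely contains a better surrogate.

We answer this question with an exact worst-case bound. Consider any unbiased estimator that sees boundedly many independent inputs only through model outputs. We extract surrogates from it and hand them to MFMC. If the estimator has speedup $G$, then MFMC with $q$ extracted surrogates has speedup at least $G^{q/(q+1)}/(q+1)^2$ at large budgets. Theorem 3.3 gives a more precise bound, and Theorem 4.2 shows that it cannot be improved for any $q$ or $G$. In particular, if the best single composite surrogate gives speedup $G_1$, then every such estimator satisfies

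$$
G\le 4G_1^2\left(1+\sqrt{1-1/G_1}\right)^2<16\,G_1^2. \tag{1.1}
$$

Additional levels, nonnested samples, and adaptive decisions can together do no more than square the speedup, up to this constant. Linear estimators come arbitrarily close to the first bound.

Several lines of work improve on MFMC. Gorodetsky et al. [8] show that its variance reduction is capped by that of the best single control variate among the models supplied, and they design estimators that avoid this cap. The multilevel best linear unbiased estimator (MLBLUE) of Schaden and Ullmann [17] optimizes over arbitrary groups of models; see also [4, 9]. Its asymptotic cost is analyzed in [18] under assumptions on a discretization hierarchy. Cowen-Breen et al. [3] prove that the optimal linear estimator is minimax among fixed allocations over all laws with a given covariance. On a particular law, methods that decide input by input what to evaluate can do better [2, 19]. To our knowledge, no earlier result bounds the gain of all these methods over MFMC with a fixed number of composite surrogates, for arbitrary models.

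Our proofs use several established ideas. The extraction combines the Hájek projection [10] with the embedding of one input among simulated ones, as in direct sum and product theorems for decision trees [5, 11]. Ben-David and Blais [1] study the related amplification of cheap, weakly informative randomized algorithms. The extracted object resembles a single-term estimator [16], and we average it by Maurey's empirical method [15]. For a hierarchy in which cost is inversely proportional to squared error, the exponent $q/(q+1)$ follows from standard two-level and multilevel calculations [7, 12]. What is new is that every competitor produces such a hierarchy, and that the resulting bound is exactly the worst case.

The comparison concerns sampling cost. The allocation theory of [14] treats correlations as known and does not charge for constructing surrogates. Likewise, our construction may use the joint law of the outputs. For linear competitors it needs only their coefficients, the costs, and the covariance matrix.

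Section 2 fixes the setting. Section 3 converts unbiased estimators into MFMC estimators. Section 4 constructs the extremal example and treats linear estimators with few groups. Section 5 concludes.

## 2. Problem setup

Section 2.1 defines the competing estimators, section 2.2 introduces composite surrogates, and section 2.3 states the problem.

### 2.1. Models and estimators

A *library* consists of a random input $Z$ and real-valued models $f^{(1)},\dots,f^{(k)}$ with costs $w_1,\dots,w_k>0$. The output vector $X=(f^{(1)}(Z),\dots,f^{(k)}(Z))$ has law $P$ and finite second moments. The target is $s=\mathbb E[X_1]$. We normalize $w_1=1$ and $\operatorname{Var}[X_1]=1$, and write $w(S)=\sum_{i\in S}w_i$.

An *estimator* has a random seed $U$ and access to independent copies $X^1,\dots,X^N$ of $X$, where $N$ is finite but arbitrary. At each step it either stops or pays $w_i$ to see a new entry $X^j_i$. Its decisions and its final value $\hat s$ are measurable functions of $U$ and the entries seen so far. These functions may depend on $P$.

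We assume that $\hat s$ has finite variance. We call it *unbiased* if

$$
\mathbb E_Q[\hat s]=\mathbb E_Q[X_1]\quad\text{for every law $Q$ with bounded density with respect to $P$.} \tag{2.1}
$$

An estimator that is unbiased regardless of the quality of the models, as required in [14], satisfies (2.1).

Let $e(\hat s)$ be the variance and $c(\hat s)$ the expected cost under $P$. The product

$$
\gamma(\hat s)=e(\hat s)\,c(\hat s)
$$

is the variance ratio relative to plain Monte Carlo at equal cost. Its reciprocal is the *speedup*.

An estimator is *linear* if it evaluates a deterministic set of models at each input and returns $\sum_j b_j^TX^j$. Here the $b_j$ are deterministic, are supported on these sets, and sum to the first unit vector $\boldsymbol e_1$. The distinct sets are the *groups* of the estimator.

### 2.2. Composite surrogates

A *composite surrogate* $g$ is a deterministic program that calls library models at one input $z$ and returns a function of their outputs. It may choose each call from the outputs already obtained, and it may call $f^{(1)}$. We require $\|g\|^2:=\mathbb E[g(Z)^2]<\infty$ and write $w(g)$ for its expected cost. It is *linear* if it calls a fixed set of models and returns a fixed affine combination of their outputs.

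Let $g_0=f^{(1)}$, let $g_1,\dots,g_q$ be composite surrogates, and let $0<m_0\le\dots\le m_q$. Write $\bar g_{i,m}$ for the mean of $g_i$ over the first $m$ inputs. The MFMC estimator is

$$
\bar g_{0,m_0}+\sum_{i=1}^q\left(\bar g_{i,m_i}-\bar g_{i,m_{i-1}}\right),
$$

where the control variate coefficients have been absorbed into the $g_i$. Rearranging [14, Lemma 3.3] gives its variance,

$$
e=\frac1{m_q}+\sum_{i=1}^q\left(\frac1{m_{i-1}}-\frac1{m_i}\right)\operatorname{Var}[g_0(Z)-g_i(Z)]. \tag{2.2}
$$

No library model needs to be evaluated twice at the same input. If $S_i$ is the set of models called by $g_i,\dots,g_q$ at $Z$, the expected cost is therefore

$$
c=\sum_{i=0}^q(m_i-m_{i-1})\,\mathbb E[w(S_i)],\qquad m_{-1}=0. \tag{2.3}
$$

For distinct library members, this is the cost used in [14]. As there, we allow real sample sizes. The product $ec$ is invariant under scaling of the $m_i$, so the effect of rounding vanishes as the budget grows.

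### 2.3. Problem formulation

Let $\gamma_*$ be the infimum of $\gamma(\hat s)$ over all unbiased estimators. Let $\gamma_q$ be the infimum of $ec$ over MFMC estimators with $q$ composite surrogates. Then

$$
\gamma_*\le\dots\le\gamma_2\le\gamma_1\le1.
$$

We seek the supremum of $\gamma_q$ over all libraries with a given $\gamma_*$.

We also consider linear estimators with at most $r$ groups. For $b\in\mathbb R^k$, let $\sigma(b)$ be the standard deviation of $b^TX$, and let $w(b)$ be the cost of the support of $b$. Define

$$
\Lambda_r=\inf\left\{\sum_{l=1}^r\sqrt{w(b_l)}\,\sigma(b_l):\ \sum_{l=1}^rb_l=\boldsymbol e_1\right\},\qquad \Lambda_\infty=\inf_r\Lambda_r. \tag{2.4}
$$

Then $\Lambda_r^2$ is the infimum of $\gamma$ over these estimators. Indeed, a group with $n_l$ inputs whose coefficients sum to $b_l$ contributes variance at least $\sigma(b_l)^2/n_l$ and cost at least $n_lw(b_l)$. The Cauchy–Schwarz inequality gives the lower bound, and the allocation $n_l\propto\sigma(b_l)/\sqrt{w(b_l)}$ attains it in the limit. In particular, $\Lambda_\infty^2$ is the large-budget ratio of the optimally allocated MLBLUE.

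## 3. From unbiased estimators to multifidelity Monte Carlo

Section 3.1 extracts a hierarchy of surrogates from an unbiased estimator, and section 3.2 inserts it into MFMC. Section 3.3 interprets the bound. Section 3.4 gives the procedure for linear estimators.

### 3.1. Extracting surrogates

We write $\mathbb E_\xi$ for expectation over the random choices made in constructing a surrogate. These choices are frozen before MFMC is run.

**Lemma 3.1.** *For every unbiased estimator $\hat s$ there is a random composite surrogate $g_\xi$ such that*

$$
\mathbb E_\xi[g_\xi(Z)]=f^{(1)}(Z)-s\ \text{ almost surely},\qquad \mathbb E_\xi\|g_\xi\|^2\cdot\mathbb E_\xi[w(g_\xi)]\le\gamma(\hat s). \tag{3.1}
$$

*If $\hat s$ is linear, then $g_\xi$ can be chosen linear.*

*Proof.* Pad the run with idle steps to length $Nk$. Let $H_t$ consist of $U$ and the first $t$ queries and answers. Let $J_t$ be the index of the input queried at step $t$, with $J_t=0$ at idle steps. It is determined by $H_{t-1}$. Define

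$$
D_t=\mathbb E[\hat s\mid H_t]-\mathbb E[\hat s\mid H_{t-1}],\qquad M_j=\sum_tD_t\,\mathbf 1\{J_t=j\}.
$$

Idle steps have $D_t=0$, and martingale differences are orthogonal. Hence

$$
\hat s-\mathbb E[\hat s\mid U]=\sum_{j=1}^NM_j,\qquad \mathbb E[M_j]=0,\qquad \sum_{j=1}^N\mathbb E[M_j^2]\le e(\hat s). \tag{3.2}
$$

The vectors $X^1,\dots,X^N$ are conditionally independent given $H_t$. To see this, fix one of the finitely many sequences of $t$ queries. The event that this sequence occurs is determined by $U$ and the queried entries. On that event, conditioning on $H_t$ amounts to conditioning on $U$ and on fixed coordinates of each vector, which preserves independence.

Let $h$ be bounded with $\mathbb E[h(X)]=0$. On $\{J_t=j\}$, the increment $D_t$ is a function of $H_{t-1}$ and $X^j$. For $l\ne j$, conditional independence gives

$$
\mathbb E\left[D_t\mathbf 1\{J_t=j\}h(X^l)\mid H_{t-1}\right]
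=\mathbf 1\{J_t=j\}\,\mathbb E[D_t\mid H_{t-1}]\,\mathbb E[h(X^l)\mid H_{t-1}]=0.
$$

Thus $\mathbb E[M_jh(X^l)]=0$ for $l\neq j$.

Apply (2.1) to $dQ=(1+\varepsilon h)\,dP$ with $|\varepsilon|$ small:

$$
\mathbb E\Big[\hat s\prod_{l=1}^N(1+\varepsilon h(X^l))\Big]=s+\varepsilon\,\mathbb E[X_1h(X)].
$$

Both sides are polynomials in $\varepsilon$. Comparing linear terms and using (3.2) yields

$$
\sum_{j=1}^N\mathbb E[M_jh(X^j)]=\mathbb E[X_1h(X)].
$$

Since $h$ is arbitrary and the $M_j$ are centered,

$$
\sum_{j=1}^N\mathbb E[M_j\mid X^j=x]=x_1-s\quad\text{for $P$-almost every }x. \tag{3.3}
$$

Now choose $j$ uniformly from $\{1,\dots,N\}$ and draw $\xi=(j,U,(X^l)_{l\ne j})$. At input $z$, the program $g_\xi$ simulates the estimator. It answers queries to input $j$ by calling the library at $z$, and answers all other queries from the numbers stored in $\xi$. It returns $NM_j$, which is a function of the simulated history.

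Equation (3.3) gives the first part of (3.1). The second follows from

$$
\mathbb E_\xi\|g_\xi\|^2=N\sum_j\mathbb E[M_j^2]\le Ne(\hat s),\qquad \mathbb E_\xi[w(g_\xi)]=\frac{c(\hat s)}N.
$$

For a linear estimator, take instead $g_\xi(Z)=Nb_j^T(X-\mathbb E[X])$ with $j$ uniform. Then (3.1) is immediate. ∎

Averaging copies of $g_\xi$ gives surrogates of any desired accuracy. A Poisson number of copies avoids integer effects, which would spoil the sharp constant.

**Lemma 3.2.** *Let $\hat s$ be unbiased with $\gamma(\hat s)\le L^2$. There are random composite surrogates $A_I$, indexed by intervals $I\subset[0,\infty)$ of finite positive length $|I|$, such that*

$$
\mathbb E_\xi[A_I]=f^{(1)}-s,\qquad \mathbb E_\xi\|A_I-(f^{(1)}-s)\|^2=\frac1{|I|},\qquad \mathbb E_\xi[w(A_I)]\le L^2|I|. \tag{3.4}
$$

*The functions $|I|A_I$ are additive in $I$ and independent for disjoint intervals. If $I\subset I'$, then $A_{I'}$ makes every call that $A_I$ makes. If $\hat s$ is linear, so are the $A_I$.*

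*Proof.* Put $\nu=\mathbb E_\xi\|g_\xi\|^2$, which is positive by (3.1). Take a Poisson process $(t_n)$ of intensity $\nu$ with independent marks $\xi_n$ distributed as $\xi$. Set

$$
A_I=\frac1{\nu|I|}\sum_{t_n\in I}g_{\xi_n}.
$$

At a fixed $z$, the compound Poisson sum has mean $\nu|I|\,\mathbb E_\xi[g_\xi(z)]$ and variance $\nu|I|\,\mathbb E_\xi[g_\xi(z)^2]$. Its expected cost is at most $\nu|I|\,\mathbb E_\xi[w(g_\xi)]$. Now (3.1) gives (3.4), and the other properties hold by construction. ∎

### 3.2. Guaranteed variance reduction

For $q\ge1$ and $L\ge0$, define

$$
\Phi_q(L)=\inf_{\theta\ge0}\left(e^{-q\theta}+2qL\sinh\theta\right). \tag{3.5}
$$

The expression is convex in $\theta$. If $L\ge1/2$, then $\Phi_q(L)=1$. If $0<L<1/2$, the minimizer is the positive solution of

$$
e^{-q\theta}=2L\cosh\theta. \tag{3.6}
$$

**Theorem 3.3.** *Let $\hat s$ be an unbiased estimator in the sense of section 2.1 with $\gamma(\hat s)\le L^2$, where $L>0$. For every $q\ge1$ there is an MFMC estimator with $q$ composite surrogates and real sample sizes whose variance (2.2) and cost (2.3) satisfy*

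$$
\sqrt{ec}\le\Phi_q(L).
$$

*If $\hat s$ is linear, the surrogates can be chosen linear. In particular, every library satisfies*

$$
\sqrt{\gamma_q}\le\Phi_q(\sqrt{\gamma_*}). \tag{3.7}
$$

*Proof.* For $L\ge1/2$, use plain Monte Carlo. Otherwise fix $\theta>0$ with $e^{-q\theta}\ge L$. By (3.6), the minimizer is such a value. Put

$$
u_i=e^{-(q+1-i)\theta},\qquad \lambda_i=u_i^{-2}-1,\qquad i=1,\dots,q+1, \tag{3.8}
$$

so that $u_{q+1}=1$ and $\lambda_{q+1}=0$. For $i=1,\dots,q$, choose

$$
g_i=(1-u_i^2)A_{[0,\lambda_i)},\qquad m_0=u_1,\qquad m_i=\frac{u_iu_{i+1}}L. \tag{3.9}
$$

The sample sizes are nondecreasing because the $u_i$ increase and $u_2\ge L$.

By (3.4),

$$
\mathbb E_\xi\operatorname{Var}[g_0(Z)-g_i(Z)]\le\mathbb E_\xi\|f^{(1)}-s-g_i\|^2=u_i^4+\frac{(1-u_i^2)^2}{\lambda_i}=u_i^2.
$$

Insert this into (2.2) and sum by parts:

$$
\mathbb E_\xi[e]\le\frac{u_1^2}{m_0}+\sum_{i=1}^q\frac{u_{i+1}^2-u_i^2}{m_i}=e^{-q\theta}+2qL\sinh\theta.
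$$

The intervals in (3.9) are nested. Thus $\mathbb E[w(S_i)]=w(g_i)$ for $i\ge1$, and $\mathbb E[w(S_0)]\le1+w(g_1)$. Equations (2.3) and (3.4) give

$$
\mathbb E_\xi[c]\le m_0+L^2\sum_{i=1}^qm_i(\lambda_i-\lambda_{i+1})=e^{-q\theta}+2qL\sinh\theta.
$$

Take $\theta$ from (3.6). Some realization of the surrogates then has $\sqrt{ec}\le(e+c)/2\le\Phi_q(L)$.

Finally, for each fixed $\theta\ge0$, let $L$ decrease to $\sqrt{\gamma_*}$ in $\sqrt{\gamma_q}\le e^{-q\theta}+2qL\sinh\theta$. This proves (3.7). ∎

### 3.3. Discussion

For $q=1$, the expression in (3.5) is $(1-L)e^{-\theta}+Le^\theta$. For general $q$, one may substitute $e^\theta=L^{-1/(q+1)}$. This gives

$$
\Phi_1(L)=2\sqrt{L(1-L)}\quad(L\le\tfrac12),\qquad \Phi_q(L)\le(q+1)L^{q/(q+1)}. \tag{3.10}
$$

Read in the opposite direction, Theorem 3.3 is a lower bound on every competitor.

**Corollary 3.4.** *Every unbiased estimator in the sense of section 2.1 with expected cost $p$ satisfies*

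$$
e(\hat s)\ge\frac{\left(1-\sqrt{1-\gamma_1}\right)^2}{4p}\ge\frac{\gamma_1^2}{16p},\qquad
e(\hat s)\ge\frac1p\left(\frac{\gamma_q}{(q+1)^2}\right)^{1+1/q}\quad(q\ge1).
$$

*Proof.* Put $L^2=p\,e(\hat s)$. Either $L\ge1/2$, or $L<1/2$ and $\gamma_1\le4L(1-L)$. In both cases $2L\ge1-\sqrt{1-\gamma_1}\ge\gamma_1/2$. The last claim follows from the second bound in (3.10). ∎

The first inequality is (1.1) with $G_1=1/\gamma_1$. The corollary holds at every budget. If no single composite surrogate improves on plain Monte Carlo, then no competitor has speedup above $4$. Table 1 lists further values.

**Table 1.** *The speedup $\Phi_q(G^{-1/2})^{-2}$ guaranteed to MFMC by a competitor with speedup $G$ (rounded).*

| $G$ | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|
| $4$ | 1 | 1 | 1 |
| $10^2$ | 2.8 | 3.3 | 3.5 |
| $10^4$ | 25 | 55 | 73 |
| $10^6$ | 250 | 1126 | 2074 |

The sharing of evaluations in (2.3) does not affect the bounds (3.10). For $q=1$, the proof uses no sharing. For general $q$, charging each surrogate its full cost gives $\mathbb E_\xi[c]\le m_0+L^2\sum_im_i\lambda_i\le e^{-q\theta}+qLe^\theta$. The choice $e^\theta=L^{-1/(q+1)}$ again yields $(q+1)L^{q/(q+1)}$.

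Adaptive competitors can be much stronger than linear ones. Let $f^{(2)}$ be the indicator of an event of probability $\varepsilon$. Let $f^{(1)}$ vanish off that event and equal $\pm\varepsilon^{-1/2}$ on it, with equally likely signs. The two models are uncorrelated, so $\Lambda_\infty=1$. Evaluating $f^{(1)}$ only when $f^{(2)}=1$ gives $\gamma_*\le w_2+\varepsilon$. Theorem 3.3 covers gains of this kind, which the covariance matrix does not reveal.

### 3.4. Computational procedure

Algorithm 1 carries out the construction for a linear estimator, given as a decomposition of the form (2.4).

**Algorithm 1.** *MFMC surrogates from a linear estimator.*

1. Given $b_1,\dots,b_r$ and $q$, compute $L=\sum_l\sqrt{w(b_l)}\,\sigma(b_l)$. If $L\ge1/2$, return plain Monte Carlo.
2. Discard the terms with $\sigma(b_l)=0$. For the others, set $\pi_l=L\sigma(b_l)/\sqrt{w(b_l)}$.
3. Solve (3.6) and compute $u_i,\lambda_i$ from (3.8).
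4. Draw independent Poisson counting processes $N_l$ with intensities $\pi_l$.
5. Return sample sizes proportional to those in (3.9), and the surrogates
$$
g_i(Z)=u_i^2\sum_l\frac{N_l(\lambda_i)}{\pi_l}\,b_l^TX,\qquad i=1,\dots,q.
$$

Since $\sum_l\sigma(b_l)^2/\pi_l=1$ and $\sum_l\pi_lw(b_l)=L^2$, the centered sums $\sum_lN_l(\lambda)\,b_l^T(X-\mathbb E[X])/(\lambda\pi_l)$ satisfy (3.4) with $I=[0,\lambda)$. Additive constants cancel in MFMC, so the means are not needed.

The proof of Theorem 3.3 therefore gives $\mathbb E_\xi\sqrt{ec}\le\Phi_q(L)$. Each draw can be assessed from the covariance matrix and the costs, without evaluating a model.

## 4. An extremal example

Section 4.1 constructs a library of many weak surrogates, and section 4.2 shows that it makes Theorem 3.3 sharp. Section 4.3 uses the same library to bound all linear estimators with few groups.

### 4.1. A Gaussian library

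Fix $0<L\le1$ and an integer $K\ge2$, and let $k=K^2+1$. Let $Z$ be standard normal in $\mathbb R^k$, and write $\bar z$ for the average of $z_2,\dots,z_k$. Define

$$
f^{(1)}(z)=z_1,\qquad f^{(i)}(z)=z_1+\frac K{\sqrt{K+1}}(z_i-\bar z),\qquad w_i=\frac{L^2}K,\qquad i\ge2. \tag{4.1}
$$

The high-fidelity model is the average of the other models. With $\bar b$ the average of $b_2,\dots,b_k$,

$$
\sigma(b)^2=\Big(\sum_{i=1}^kb_i\Big)^2+\frac{K^2}{K+1}\sum_{i=2}^k(b_i-\bar b)^2. \tag{4.2}
$$

In particular, $\operatorname{Var}[X_i]=K$ and $\operatorname{Cov}[X_1,X_i]=1$ for $i\ge2$.

For a set $S$ of models, let $\delta(S)=\operatorname{Var}[X_1\mid X_S]$. This is a constant because $X$ is Gaussian. It is nonincreasing in $S$ and vanishes if $1\in S$.

**Lemma 4.1.** *For the library (4.1), the following statements hold.*

*(i) If $1\notin S$, then*

$$
1-\delta(S)=\left(1+\frac1K\right)\frac{w(S)}{L^2+w(S)}. \tag{4.3}
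$$

*(ii) Every set $S$ satisfies $1-\delta(S)\le w(S)/L^2$.*

*(iii) If a composite surrogate $g$ calls the random set $\mathsf S$, then $\operatorname{Var}[X_1-g(Z)]\ge\mathbb E[\delta(\mathsf S)]$.*

*Proof.* Suppose $1\notin S$ and $n=|S|\ge1$. By symmetry, $\mathbb E[X_1\mid X_S]$ is a multiple of the average of $X_S$. This average has covariance $1$ with $X_1$. By (4.2), its variance is $K(K+n)/((K+1)n)$. Hence

$$
1-\delta(S)=\frac{(K+1)n}{K(K+n)}\le\frac nK.
$$

This gives (i) and (ii), since the remaining cases are immediate.

For (iii), the event $\{\mathsf S=S\}$ is determined by $X_S$, and on this event so is $g(Z)$. For any constant $a$, conditioning on $X_S$ gives

$$
\mathbb E\left[(X_1-g(Z)-a)^2\,\mathbf 1\{\mathsf S=S\}\right]\ge\delta(S)\,\mathbb P[\mathsf S=S].
$$

Sum over $S$ and minimize over $a$. ∎

### 4.2. Sharpness

**Theorem 4.2.** *The library (4.1) has $\gamma_*=\Lambda_\infty^2=L^2$, and for every $q\ge1$ it satisfies*

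$$
\sqrt{\gamma_q}\ge\Phi_q(L)-K^{-1/2}. \tag{4.4}
$$

*Consequently, for all $q\ge1$ and $0<L\le1$, the supremum of $\gamma_q$ over libraries with $\gamma_*=L^2$ equals $\Phi_q(L)^2$.*

*Proof.* Consider the decomposition

$$
\boldsymbol e_1=\Big(\boldsymbol e_1-K^{-2}\sum_{i\ge2}\boldsymbol e_i\Big)+\sum_{i\ge2}K^{-2}\boldsymbol e_i.
$$

The first term has variance zero. Each of the other $K^2$ terms contributes $L/K^2$ to (2.4). Thus $\gamma_*\le\Lambda_\infty^2\le L^2$.

Conversely, apply Lemma 4.1(iii) to all multiples of a composite surrogate $g$, and then use (ii). This gives $|\mathbb E[X_1g(Z)]|\le\|g\|\sqrt{w(g)}/L$. For any unbiased $\hat s$, Lemma 3.1 and the Cauchy–Schwarz inequality now yield

$$
1=\mathbb E_\xi\,\mathbb E[X_1g_\xi(Z)]\le\frac{\sqrt{\gamma(\hat s)}}L.
$$

Hence $\gamma_*=\Lambda_\infty^2=L^2$.

To prove (4.4), take any MFMC estimator with $q$ composite surrogates. Its random sets satisfy $S_0\supset\dots\supset S_q$ and $1\in S_0$. Put $S_{q+1}=\emptyset$, $\delta_i=\delta(S_i)$, and $c_i=w(S_i)$.

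Apply Lemma 4.1(iii) to the program that runs $g_i,\dots,g_q$ and returns the value of $g_i$. Summation by parts in (2.2) and (2.3) gives

$$
e+c\ge\mathbb E\sum_{i=0}^q\left(\frac{\delta_{i+1}-\delta_i}{m_i}+m_i(c_i-c_{i+1})\right)
\ge2\,\mathbb E\sum_{i=0}^q\sqrt{(\delta_{i+1}-\delta_i)(c_i-c_{i+1})}. \tag{4.5}
$$

We bound the last sum for each realization. Let $t$ be the largest index with $1\in S_t$. For $i>t$, put $u_i=L/\sqrt{L^2+c_i}$, so that $u_{q+1}=1$. By (4.3),

$$
\delta_i=\left(1+\frac1K\right)u_i^2-\frac1K,\qquad c_i=L^2(u_i^{-2}-1).
$$

Since $\delta_t=0$ and $c_t-c_{t+1}\ge1$, term $t$ is at least $\sqrt{\delta_{t+1}}\ge u_{t+1}-K^{-1/2}$. For $t<i\le q$, term $i$ is at least

$$
L\,\frac{u_{i+1}^2-u_i^2}{u_iu_{i+1}}=2L\sinh\theta_i,\qquad \theta_i=\ln\frac{u_{i+1}}{u_i}\ge0.
$$

Set $\theta_i=0$ for $1\le i\le t$, and let $\theta$ be the average of $\theta_1,\dots,\theta_q$. Then $u_{t+1}=e^{-q\theta}$. By convexity of $\sinh$ on $[0,\infty)$, the sum is at least

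$$
e^{-q\theta}+2qL\sinh\theta-K^{-1/2}\ge\Phi_q(L)-K^{-1/2}.
$$

Rescale the sample sizes so that $e=c$. Then (4.5) gives (4.4). The last claim follows by letting $K\to\infty$ and using Theorem 3.3. ∎

The competitor in this example is linear, whereas (4.4) covers nonlinear and adaptive surrogates. The linear version of Theorem 3.3 is therefore sharp as well. The choice $L=1/2$ shows that a speedup of $4$ is possible while MFMC gains arbitrarily little, however many composite surrogates it uses.

The example also shows why composite surrogates are needed in Theorem 3.3. Each model $f^{(i)}$ with $i\ge2$ has squared correlation $1/K$ with $f^{(1)}$. By (2.2), MFMC applied directly to these models has ratio at least $1-1/K$, however small $\gamma_*$ is.

### 4.3. Linear estimators with few groups

MFMC with $q$ linear surrogates uses at most $q+1$ groups, which are nested. We now allow arbitrary groups. Let $W_r(L)$ be the supremum of $\Lambda_r$ over all libraries with $\Lambda_\infty=L$.

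**Theorem 4.3.** *Let $0<L\le1$ and $\ell=\ln(1/L)$.*

*(i) For every $r\ge2$,*

$$
rL^{1-1/r}-2rL\le W_r(L)\le\Phi_{r-1}(L)\le rL^{1-1/r}.
$$

*(ii) There is an absolute constant $C$ such that, for $r\ge\ell\ge1$,*

$$
\frac L{16}\left(1+\frac\ell{1+\ln(r/\ell)}\right)\le W_r(L)\le CL\left(1+\frac\ell{1+\ln(r/\ell)}\right).
$$

*Proof.* The lower bounds are Lemmas A.3 and A.4. For the upper bound in (i), apply Theorem 3.3 to linear estimators whose ratios tend to $L^2$, and use (3.10).

For (ii), suppose first that $r<10\ell$. Part (i), together with $\Lambda_1=1$, gives $\Lambda_r\le\Lambda_{\lceil\ell\rceil}\le6\ell L$, which suffices.

If $r\ge10\ell$, put $M=\lfloor r/(5\ell)\rfloor+1\ge3$ and $t=\lceil2\ell/\ln M\rceil\le3\ell$. Then $M^t\ge L^{-2}$ and $2+t(M-1)\le r$. Lemma A.1 gives $\Lambda_r\le(2t+3)L$. Finally, $\ln M\ge\ln(r/(5\ell))$, which is at least an absolute constant times $1+\ln(r/\ell)$. ∎

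For fixed $r$, the two ends of (i) have ratio tending to one as $L\to0$. For all $2\le r\le\ell$, they differ by a factor below $4$. In this range, arbitrary groups improve the worst-case guarantee of MFMC by at most a constant. By (ii), staying within a fixed factor of the optimal MLBLUE requires, in the worst case, a number of groups that grows like a power of the speedup.

## 5. Conclusions

Every unbiased estimator in the setting of section 2.1 yields surrogates with which MFMC recovers a definite part of its gain. The function $\Phi_q$ describes that part exactly in the worst case. Up to constants, one composite surrogate recovers the square root of any attainable speedup, and $q$ surrogates recover its power $q/(q+1)$. Nonlinearity and adaptivity do not enlarge the worst-case gap, since linear estimators on Gaussian models already approach it.

The results do not cover biased estimators or methods that choose input locations, such as quasi-Monte Carlo rules. For nonlinear competitors, the extraction uses conditional expectations under $P$, and the cost of learning these from pilot samples remains to be determined.

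## Appendix A. Auxiliary lemmas

**Lemma A.1.** *Suppose $\Lambda_\infty=L$. If the integers $M\ge2$ and $t\ge1$ satisfy $M^t\ge L^{-2}$, then $\Lambda_{2+t(M-1)}\le(2t+3)L$.*

*Proof.* Fix $L'>L$ and apply Lemma 3.2 to a linear estimator with ratio at most $L'^2$. Let $B_{j,a}$ be the coefficient vector of $A_I$ for $I=[aM^j,(a+1)M^j)$. Additivity gives

$$
\boldsymbol e_1=B_{0,0}+\sum_{j=0}^{t-1}\sum_{a=1}^{M-1}\frac{B_{j,a}-B_{j,0}}M+(\boldsymbol e_1-B_{t,0}).
$$

This decomposition has $2+t(M-1)$ terms. The expected contribution of a term $b$ to (2.4) is at most $(\mathbb E_\xi[w(b)]\,\mathbb E_\xi[\sigma(b)^2])^{1/2}$.

By (3.4), this is at most $\sqrt2L'$ for the first term and $2L'/M$ for each middle term. For the last term it is at most $(M^{-t}+L'^2)^{1/2}\le\sqrt2L'$. Some realization therefore has total at most $(2t+3)L'$. Let $L'\downarrow L$. ∎

The lower bounds use test vectors, as in the duality theory of optimal design [6]. From now on, the library is (4.1). For $V\subset\{2,\dots,k\}$, define $v^V\in\mathbb R^k$ by

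$$
v^V_1=1-|V|/K^2,\qquad v^V_i=\mathbf 1\{i\notin V\}\quad(i\ge2).
$$

**Lemma A.2.** *Every $b\in\mathbb R^k$ satisfies*

$$
|b^Tv^V|\le\sqrt{(1+1/K)(1+|V|/K)}\;\sigma(b).
$$

*If the support $S$ of $b$ does not contain $1$, then $b^Tv^V=b^Tv^{V\cap S}$. This is zero when $S\subset V$.*

*Proof.* Write $v=v^V$. Since $v_1$ is the average of $v_2,\dots,v_k$,

$$
b^Tv=v_1\sum_{i\ge1}b_i+\sum_{i\ge2}(b_i-\bar b)(v_i-v_1).
$$

Moreover, $|v_1|\le1$ and $\sum_{i\ge2}(v_i-v_1)^2\le|V|$. The Cauchy–Schwarz inequality and (4.2) give the bound. The other claims follow from the definition. ∎

For the remaining lemmas, fix vectors $b_1,\dots,b_r$ with sum $\boldsymbol e_1$, and put $T=\sum_l\sqrt{w(b_l)}\,\sigma(b_l)$. Since $v_1=\sum_lb_l^Tv$,

$$
|b_l^Tv|\le\kappa\sqrt{w(b_l)}\,\sigma(b_l)\ \text{ for all }l\quad\Longrightarrow\quad T\ge v_1/\kappa. \tag{A.1}
$$

Call $b_l$ *cheap* if $w(b_l)<1$. Its support $S_l$ then omits model $1$, and its size $x_l=|S_l|/K$ satisfies $w(b_l)=L^2x_l$. At least one of the vectors is not cheap.

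**Lemma A.3.** *For fixed $r$ and $L$, the libraries (4.1) satisfy $\liminf_{K\to\infty}\Lambda_r\ge rL^{1-1/r}-2rL$.*

*Proof.* Add zero vectors so that there are exactly $r-1$ cheap ones. Number these in order of size, and set $x_0=0$ and $x_r=L^{-2}$. Then $x_0\le x_1\le\dots\le x_r$.

Put $y_p=1+x_1+\dots+x_p$. For $0\le p<r$, let $V_p=S_1\cup\dots\cup S_p$, so that $1+|V_p|/K\le y_p$. Define

$$
h_p=L\,\frac{\sqrt{x_{p+1}}-\sqrt{x_p}}{\sqrt{y_p}}\ge0,\qquad v=\sum_{p=0}^{r-1}h_pv^{V_p}.
$$

For a cheap $b_l$, only the indices $p<l$ contribute to $b_l^Tv$, and $\sum_{p<l}h_p\sqrt{y_p}=L\sqrt{x_l}=\sqrt{w(b_l)}$. For the other vectors, use $\sum_{p<r}h_p\sqrt{y_p}=1$. By Lemma A.2, the hypothesis of (A.1) holds with $\kappa=\sqrt{1+1/K}$.

Since $|V_p|\le rK/L^2$, we have $v_1\ge(1-r/(KL^2))\sum_ph_p$. Also $\sqrt{x_{p+1}}\ge\sqrt{y_{p+1}}-\sqrt{y_p}$ and $x_p\le y_p$. The inequality of arithmetic and geometric means, with $y_0=1$ and $y_r\ge L^{-2}$, gives

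$$
\sum_{p=0}^{r-1}h_p\ge L\sum_{p=0}^{r-1}\left(\sqrt{y_{p+1}/y_p}-2\right)\ge rL\left(L^{-1/r}-2\right).
$$

These bounds do not depend on the decomposition. Let $K\to\infty$. ∎

**Lemma A.4.** *If $r\ge\ell=\ln(1/L)\ge1$ and $K\ge4/L^2$, the library (4.1) satisfies*

$$
\Lambda_r\ge\frac L{16}\left(1+\frac\ell{1+\ln(r/\ell)}\right).
$$

*Proof.* Set $R_{-1}=0$ and $R_0=1$. For $j\ge0$, let $n_j$ count the cheap vectors with $4R_{j-1}\le x_l<4R_j$, and put $R_{j+1}=4(1+n_j)R_j$. Let $V_j$ be the union of the supports of the cheap vectors with $x_l<4R_{j-1}$. Induction gives $1+|V_j|/K\le R_j$.

Let $t\ge1$ be the first index with $R_t>L^{-2}$, and set $v=\sum_{j=1}^{t-1}v^{V_j}$. We verify (A.1) with $\kappa=3/L$.

For a vector that is not cheap, Lemma A.2 and $R_{j+1}\ge4R_j$ give

$$
|b_l^Tv|\le\sum_{j=1}^{t-1}\sqrt{2R_j}\,\sigma(b_l)\le\frac{2\sqrt2}L\,\sigma(b_l).
$$

For a cheap vector, only indices with $4R_{j-1}\le x_l$ contribute. If there are any, then $x_l\ge4$. Let $j_*$ be the largest. Replacing $V_{j_*}$ by $V_{j_*}\cap S_l$ bounds its contribution by $\sqrt{2(1+x_l)}\,\sigma(b_l)\le\sqrt{5x_l/2}\,\sigma(b_l)$. The smaller indices contribute at most $2\sqrt{2R_{j_*-1}}\,\sigma(b_l)\le\sqrt{2x_l}\,\sigma(b_l)$. The total is at most $3\sqrt{x_l}\,\sigma(b_l)$, as required.

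For $j<t$ we have $|V_j|/K^2\le1/(KL^2)\le1/4$. Hence $v_1\ge3(t-1)/4$, and (A.1) gives $T\ge(t-1)L/4$. Theorem 4.2 gives $T\ge L$, so $T\ge tL/5$.

It remains to bound $t$. Since $\sum_jn_j\le r$, concavity of the logarithm gives

$$
2\ell<\ln R_t\le t\ln\left(4(1+r/t)\right).
$$

If $t<\ell$, the right side is at most $t\ln(8r/\ell)+t\ln(\ell/t)\le3t(1+\ln(r/\ell))+\ell$. Therefore $3t\ge\ell/(1+\ln(r/\ell))$, and this also holds if $t\ge\ell$. Adding $15T\ge3tL$ and $T\ge L$ proves the claim. ∎

## References

[1] S. Ben-David and E. Blais, *A new minimax theorem for randomized algorithms*, J. ACM, 70 (2023).

[2] N. Brawand, N. Leclerc, A. Ngo, M. Peterson, S. Vishwanath, L. Alhussein, and B. Wellner, *Active multiple-prediction-powered inference*, arXiv:2605.08429, 2026.

[3] C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson, and A. Fisch, *Multiple-prediction-powered inference*, arXiv:2603.27414, 2026.

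[4] M. Croci, K. E. Willcox, and S. J. Wright, *Multi-output multilevel best linear unbiased estimators via semidefinite programming*, Comput. Methods Appl. Mech. Engrg., 413 (2023), 116130.

[5] A. Drucker, *Improved direct product theorems for randomized query complexity*, Comput. Complexity, 21 (2012), pp. 197–244.

[6] G. Elfving, *Optimum allocation in linear regression theory*, Ann. Math. Statist., 23 (1952), pp. 255–262.

[7] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res., 56 (2008), pp. 607–617.

[8] A. A. Gorodetsky, G. Geraci, M. S. Eldred, and J. D. Jakeman, *A generalized approximate control variate framework for multifidelity uncertainty quantification*, J. Comput. Phys., 408 (2020), 109257.

[9] A. A. Gorodetsky, J. D. Jakeman, and M. S. Eldred, *Grouped approximate control variate estimators*, arXiv:2402.14736, 2024.

[10] J. Hájek, *Asymptotic normality of simple linear rank statistics under alternatives*, Ann. Math. Statist., 39 (1968), pp. 325–346.

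[11] R. Jain, H. Klauck, and M. Santha, *Optimal direct sum results for deterministic and randomized decision tree complexity*, Inform. Process. Lett., 110 (2010), pp. 893–897.

[12] A. Kebaier, *Statistical Romberg extrapolation: A new variance reduction method and applications to option pricing*, Ann. Appl. Probab., 15 (2005), pp. 2681–2705.

[13] L. Ng and K. Willcox, *Multifidelity approaches for optimization under uncertainty*, Internat. J. Numer. Methods Engrg., 100 (2014), pp. 746–772.

[14] B. Peherstorfer, K. Willcox, and M. Gunzburger, *Optimal model management for multifidelity Monte Carlo estimation*, SIAM J. Sci. Comput., 38 (2016), pp. A3163–A3194.

[15] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Exp. 5.

[16] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res., 63 (2015), pp. 1026–1043.

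[17] D. Schaden and E. Ullmann, *On multilevel best linear unbiased estimators*, SIAM/ASA J. Uncertain. Quantif., 8 (2020), pp. 601–635.

[18] D. Schaden and E. Ullmann, *Asymptotic analysis of multilevel best linear unbiased estimators*, SIAM/ASA J. Uncertain. Quantif., 9 (2021), pp. 953–978.

[19] T. Zrnic and E. J. Candès, *Active statistical inference*, in Proceedings of the 41st International Conference on Machine Learning, 2024.
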